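\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Chv\'{a}tal's theorem for the $F$-distribution and log-convexity in the degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=X_{d_1,d_2}$ have the $F$-distribution with $d_1>0$ and $d_2>2$ degrees of freedom. We prove that, among integer degrees of freedom with $d_1+d_2=N+2$, the probability $P(X\le E[X])$ is smallest exactly when $d_1$ is closest to $N/3$. This rests on a structure theorem for real parameters: $P(X\le E[X])-\frac12$, and $P(X\le \kappa E[X])$ for $0<\kappa<1$, are strictly log-convex in $(d_1,d_2)$, decreasing in each variable, and completely monotone along the rays from $(0,2)$. We also prove Simmons' inequality for all positive real parameters, as conjectured by Helton, Klep, McCullough and Schweighofer.
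\end{abstract}

\section{Introduction and main results}

Write $B(n,p)$ for a binomial random variable with $n$ trials and success probability $p$. By Chv\'{a}tal's theorem, for $n\ge2$ the smallest of the numbers $P(B(n,m/n)\le m)$, $0\le m\le n$, is the one with $m$ closest to $2n/3$. Janson \cite{Ja21} proved this for large $n$, and Barabesi, Pratelli and Rigo \cite{BPR23} and Sun \cite{Su21} proved it for all $n$.

The theorem has led to the study of $P(X\le E[X])$ for the Poisson, geometric and Pascal distributions (\cite{LXH23}), the Gamma distribution (\cite{SHS24}) and the negative binomial distribution (\cite{GTH24}), among others. For the $F$-distribution, Zhou, Lu and Hu \cite{ZLH24} showed that the infimum of $P(X\le\kappa E[X])$ is $0$ if $0<\kappa<1$ and $\frac12$ if $\kappa=1$. These infima are approached only as the degrees of freedom tend to infinity, whereas Chv\'{a}tal's theorem locates an interior minimum at each finite size.

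We show that the $F$-distribution has an exact theorem of the latter kind. Let $X_{d_1,d_2}$ be an $F$-random variable with real parameters $d_1>0$ and $d_2>2$. Its mean is $d_2/(d_2-2)$, and in terms of the regularized incomplete beta function $I_x(a,b)$,
\begin{equation}\label{1.1}
P_\kappa(d_1,d_2):=P\big(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}]\big)
=I_{\frac{\kappa d_1}{\kappa d_1+d_2-2}}\Big(\frac{d_1}{2},\frac{d_2}{2}\Big).
\end{equation}
Since $P(B(n,x)\ge m)=I_x(m,n-m+1)$, we have
\begin{equation}\label{1.2}
P(B(n,m/n)\le m)=P_1(2n-2m,\,2m+2),\qquad 1\le m\le n-1.
\end{equation}
Thus Chv\'{a}tal's theorem is a statement about even degrees of freedom with a fixed sum.

Our first result describes the dependence of \eqref{1.1} on both parameters. Put $Q_\kappa:=P_\kappa$ for $0<\kappa<1$, and $Q_1:=P_1-\frac12$.

\begin{thm}\label{thm1}
Let $0<\kappa\le1$. On the set of real $d_1>0$, $d_2>2$, the following hold.

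(i) $Q_\kappa$ is positive, and $\log Q_\kappa$ is strictly convex jointly in $(d_1,d_2)$.

(ii) $Q_\kappa$ is strictly decreasing in $d_1$ and in $d_2$.

(iii) $\lambda\mapsto Q_\kappa(\lambda d_1,\,2+\lambda(d_2-2))$ is completely monotone on $(0,\infty)$.

\noindent For $\kappa>1$, the function $P_\kappa$ is neither convex nor nonincreasing along any of the rays in (iii).
\end{thm}

The second result is Chv\'{a}tal's theorem for the $F$-distribution.

\begin{thm}\label{thm2}
For real $0<d<N$, put $f_N(d):=P_1(d,N+2-d)$.

(i) If $N\ge2$ is an integer, then the minimum of $f_N$ over $\{1,\ldots,N-1\}$ is attained only at the integer closest to $N/3$.

(ii) For each real $N>0$ there is $d_N\in(0,N/2]$ such that $f_N$ is strictly decreasing on $(0,d_N]$ and strictly increasing on $[d_N,N)$. Moreover,
$$
\Big|d_N-\frac N3\Big|<1\quad\mbox{for } N\ge8,\qquad \lim_{N\to\infty}\Big(d_N-\frac N3\Big)=\frac2{15}.
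$$

(iii) For all real $0<d<N/2$, we have $f_N(d)<f_N(N-d)$.
\end{thm}

\begin{rem}\rm
(i) Sun \cite{Su21} proved that Chv\'{a}tal's sequence \eqref{1.2} is strictly unimodal. By Theorem \ref{thm1}, it is strictly log-convex, and remains so after $\frac12$ is subtracted. Theorem \ref{thm1}(iii) also shows that the binomial tails $P(B(jn,x)\ge jm)$, $j=1,2,\ldots$, form a completely monotone sequence whenever $0<x\le m/n<1$.

(ii) For $s,t>0$, Helton, Klep, McCullough and Schweighofer \cite{HKMS19} define the equipoint $e=e_{s,t}$ by $I_e(s,t+1)+I_e(s+1,t)=1$. For integers $s\ge t$, the bound $e_{s,t}\le s/(s+t)$ is Simmons' theorem \cite{Si95}. It is extended to half-integers in \cite{HKMS19}, for use in the matrix cube problem, and is conjectured there for real parameters. At $x=s/(s+t)$ and with $N=2s+2t$,
$$
I_x(s,t+1)+I_x(s+1,t)=1+f_N(2s)-f_N(2t).
$$
So Theorem \ref{thm2}(iii) proves the conjecture. Likewise, Theorem \ref{thm2}(ii) extends the one-step monotonicity of $f_N$ on half-integer values of $s$ (\cite[Theorem 1.15]{HKMS19}) to strict monotonicity on all of $[N/2,N)$.

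(iii) The key lemma of \cite{ZLH24} is $P_\kappa(d_1,d_2+2)<P_\kappa(d_1,d_2)$ for $\kappa\le1$, a case of Theorem \ref{thm1}(ii). Related monotonicity results are due to Anderson and Samuels \cite{AS67} and Jogdeo and Samuels \cite{JS68} for the binomial distribution, and to Arab, Oliveira and Wiklund \cite{AOW21} for the beta distribution. In the Poisson setting, Adell and Jodr\'{a} \cite{AJ08} proved the complete monotonicity of Ramanujan's sequence.

(iv) Our proof starts from a saddle point integral. Such integrals for $I_x(a,b)$ were used by Temme \cite{Te75} for asymptotics, and the function $k$ below is essentially the Zolotarev--Kanter function of stable laws \cite{Ka75}. We integrate with respect to an angle, as in Craig's formula for the normal tail \cite{Cr91}. The main new step is Lemma \ref{concave}: at each fixed angle, the exponent is concave in the degrees of freedom.
\end{rem}

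\section{Proof}

Throughout, we use the real parameters
$$
s:=\frac{d_1}2,\quad t:=\frac{d_2}2-1,\quad n:=s+t,\quad p:=\frac sn,\quad q:=\frac tn .
$$
The variable $d_1X_{d_1,d_2}/d_2$ has density $y^{s-1}(1+y)^{-n-1}/B(s,t+1)$ on $(0,\infty)$, where $B$ is now the Beta function, and it has mean $p/q$. If $G$ is its distribution function, then $P_\kappa=G(\kappa p/q)$.

Recall that $\cot\varphi=1/\varphi-\sum_{j\ge1}a_j\varphi^{2j-1}$ on $(0,\pi)$, where $a_j=2\zeta(2j)/\pi^{2j}$. For $0<\varphi<\pi$, define
$$
k(\varphi):=p\log\frac{\sin p\varphi}{p}+q\log\frac{\sin q\varphi}{q}-\log\sin\varphi,\qquad
w(\varphi):=\frac{p\cot p\varphi-\cot\varphi}{q}.
$$
Then
\begin{align}
k'(\varphi)&=\sum_{j\ge1}a_j(1-p^{2j+1}-q^{2j+1})\varphi^{2j-1},\label{kser}\\
w(\varphi)&=\sum_{j\ge1}a_j(1+p+\cdots+p^{2j-1})\varphi^{2j-1}.\label{wser}
\end{align}
Both $k$ and $w$ have positive derivatives and increase from $0$ to $\infty$.

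\subsection{Case $\kappa\le1$: convexity}

Let $H(z):=(1+z)^nz^{-s}$ on $\mathbb C\setminus(-\infty,0]$, with principal branches. By a loop we mean a smooth simple path of finite length that leaves $-1$ through the lower half-plane, crosses the real axis once, at a positive point, and returns to $-1$ through the upper half-plane.

\begin{lem}\label{contour}
If a loop $\gamma$ crosses the real axis to the right of $y>0$, then
$$
G(y)=\frac1{2\pi i}\int_\gamma\frac{H(z)}{H(y)}\,\frac{dz}{z-y},\qquad
\frac1{2\pi i}\int_\gamma H(z)\frac{dz}z=\frac{\Gamma(n+1)}{\Gamma(s+1)\Gamma(t+1)}.
$$
\end{lem}
{\bf Proof.} Let $J_+(y)$ and $J_-(y)$ be the values of $\frac1{2\pi i}\int H(z)(z-y)^{-1}dz$ over loops crossing to the right and to the left of $y$, respectively. Note that $H(z)\to0$ as $z\to-1$. By Cauchy's theorem, $J_\pm$ do not depend on the choice of such loops, and $J_+-J_-=H$. Integrating
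$$
\frac{d}{dz}\,\frac{z(1+z)H(z)}{z-y}=H(z)\Big[t+1+\frac{ty-s}{z-y}-\frac{y(1+y)}{(z-y)^2}\Big]
$$
over $\gamma$, we get $y(1+y)J_+'(y)-(ty-s)J_+(y)=C$, with $C$ independent of $y$. Equivalently,
$$
(J_+/H)'(y)=Cy^{s-1}(1+y)^{-n-1}.
$$
As $y\to0$, $J_+$ stays bounded and $H\to\infty$. As $y\to\infty$, we have $J_+/H=1+J_-/H\to1$. Hence $J_+/H=G$. Letting $y\to0$ in $J_+=GH$ gives the value $1/(sB(s,t+1))$ for the second integral. \eop

We use the loop
$$
z(\varphi):=\frac{\sin p\varphi}{\sin q\varphi}e^{i\varphi},\qquad -\pi<\varphi<\pi,
$$
which crosses the real axis at $z(0)=p/q$. Since $1+z(\varphi)=\frac{\sin\varphi}{\sin q\varphi}e^{ip\varphi}$, the function $H$ is real on it:
$$
H(z(\varphi))=H(p/q)\,e^{-nk(|\varphi|)},\qquad H(p/q)=p^{-s}q^{-t}.
$$

Fix $0<\kappa\le1$, and put $y:=\kappa p/q$ and $\theta(\varphi):=\arg(z(\varphi)-y)$ for $0<\varphi<\pi$. From $\sin q\varphi=\sin\varphi\sin p\varphi\,(\cot p\varphi-\cot\varphi)$, we obtain
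\begin{equation}\label{theta}
\cot\theta(\varphi)=(1-\kappa)\cot\varphi-\kappa w(\varphi).
\end{equation}
So $\theta'>0$, and $\theta$ maps $(0,\pi)$ onto $(\theta_0,\pi)$, where $\theta_0=0$ if $\kappa<1$ and $\theta_0=\pi/2$ if $\kappa=1$. The inverse $\varphi(\theta)$ depends on $(s,t)$ only through $p$, and is smooth in $(p,\theta)$. Define
$$
K(s,t,\theta):=\log\frac{H(y)}{H(z(\varphi(\theta)))}=\log\frac{H(y)}{H(p/q)}+nk(\varphi(\theta)).
$$
As $p/q$ minimizes $H$ on $(0,\infty)$, we have
\begin{equation}\label{Kprop}
K>0,\qquad \partial_\theta K>0,\qquad K(\lambda s,\lambda t,\theta)=\lambda K(s,t,\theta)\quad(\lambda>0).
\end{equation}

\begin{lem}\label{craig}
For $0<\kappa\le1$,
\begin{equation}\label{rep}
Q_\kappa=\frac1\pi\int_{\theta_0}^\pi e^{-K(s,t,\theta)}\,d\theta .
\end{equation}
Moreover,
\begin{equation}\label{rep1}
Q_1=\frac n\pi\int_0^\pi\arctan(w(\varphi))\,k'(\varphi)e^{-nk(\varphi)}\,d\varphi .
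\end{equation}
\end{lem}
{\bf Proof.} For $\kappa<1$, apply Lemma \ref{contour} to $z(\varphi)$. The two halves of this loop are conjugate, $H$ is real on them, and $\im\frac{dz}{z-y}=d\theta$. This gives \eqref{rep}. Integrating by parts, we get
$$
P_\kappa=\frac{H(p/q)}{H(y)}\cdot\frac n\pi\int_0^\pi\theta(\varphi)k'(\varphi)e^{-nk(\varphi)}\,d\varphi .
$$
As $\kappa\uparrow1$, $\theta(\varphi)\to\frac\pi2+\arctan w(\varphi)$ by \eqref{theta}, and dominated convergence gives \eqref{rep1}. Integrating by parts again gives \eqref{rep} for $\kappa=1$. \eop

\begin{lem}\label{concave}
For each $\theta\in(\theta_0,\pi)$, the function $K(\cdot,\cdot,\theta)$ is concave on $(0,\infty)^2$. It is strictly concave on every segment that does not lie on a ray from the origin.
\end{lem}
{\bf Proof.} By homogeneity, it is enough to prove strict concavity on the segment $(s,t)=(x,\kappa(1-x))$, $0<x<1$, which meets every ray. Put $c:=1-\kappa$. On this segment $n=\kappa+cx$ and $y=x/(1-x)$. Write $z=y(1+\eta)$ and $\eta=e^\ell$, with $0<\im\ell<\pi$. Then $\log H(y)-\log H(z)$ equals
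$$
L(x,\ell):=x\log(1+\eta)-(\kappa+cx)\log(1+x\eta),
$$
which is holomorphic in $\ell$. Its partial derivatives satisfy
\begin{equation}\label{Ll}
L_\ell=\frac{x(1-x)\,\eta\,(c-\kappa\eta)}{(1+\eta)(1+x\eta)},\qquad
L_{xx}=\frac{\eta\big((\kappa-cx)\eta-2c\big)}{(1+x\eta)^2}.
\end{equation}
Set
$$
A_1:=\frac\eta{1+\eta},\qquad A_2:=\frac\eta{1+x\eta},\qquad A_3:=\frac\eta{c-\kappa\eta}.
$$
Since $\im\eta>0$ and $c\ge0$, we have $\im A_1>0$, $\im A_2>0$ and $\im A_3\ge0$. Partial fractions and logarithmic differentiation in \eqref{Ll} give
\begin{equation}\label{ratios}
\begin{gathered}
\frac{L_{xx}}{L_\ell}=-\frac{2+A_3}{x(1-x)}-\frac{A_2}x,\qquad
\frac{L_{x\ell}}{L_\ell}=\frac{1-2x}{x(1-x)}-A_2,\\
\frac{L_{\ell\ell}}{L_\ell}=1-A_1-xA_2-\kappa A_3 .
\end{gathered}
\end{equation}

Let $\ell(x,\theta)$ correspond to the point $z(\varphi(\theta))$. Then $\im\ell(x,\theta)=\theta$, and $K=L(x,\ell(x,\theta))$ is real. From $\partial_\theta K=L_\ell\,\partial_\theta\ell$ we get $\im(1/L_\ell)=1/\partial_\theta K>0$. The derivatives $v:=\partial_x\ell$ and $\partial_x^2\ell$ are real, and
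$$
\partial_x^2K=L_{xx}+2vL_{x\ell}+v^2L_{\ell\ell}+L_\ell\,\partial_x^2\ell .
$$
Divide by $L_\ell$ and take imaginary parts. The last term disappears, and \eqref{ratios} yields
$$
-\frac{\partial_x^2K}{\partial_\theta K}=v^2\im A_1+\frac{(1+xv)^2}{x}\im A_2+\Big(\kappa v^2+\frac1{x(1-x)}\Big)\im A_3 .
$$
The right side is positive, because $v$ and $1+xv$ cannot both vanish. Hence $\partial_x^2K<0$. \eop

\noindent{\bf Proof of Theorem \ref{thm1}.} Take two distinct points of the $(s,t)$-quadrant. Let $K_1(\theta)$ and $K_2(\theta)$ be the exponents at these points, and $K_0(\theta)$ the exponent at their midpoint. By Lemma \ref{concave} and the Cauchy--Schwarz inequality,
$$
\int e^{-K_0}d\theta\le\int e^{-(K_1+K_2)/2}d\theta\le\Big(\int e^{-K_1}d\theta\int e^{-K_2}d\theta\Big)^{1/2}.
$$
If the points are on different rays, the first inequality is strict. If they are on the same ray, $K_1-K_2$ is not constant by \eqref{Kprop}, and the second is strict. With \eqref{rep} and continuity, this proves (i).

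A positive, strictly concave function on $(0,\infty)$ is strictly increasing. So $K$ is strictly increasing in $s$ and in $t$, which proves (ii). The function in (iii) is $\frac1\pi\int e^{-\lambda K}d\theta$, which is completely monotone.

Along each ray, $X_{d_1,d_2}/E[X_{d_1,d_2}]\to1$ in probability as $\lambda\to\infty$. For $\kappa>1$, therefore, $P_\kappa<1$ and $P_\kappa\to1$, so $P_\kappa$ is not nonincreasing. It is not convex either, since a bounded convex function on $(0,\infty)$ is nonincreasing. \eop

\subsection{Case $\kappa=1$: a two-sided estimate}

To locate the minimum exactly, we need $Q_1$ with an explicit relative error of order $n^{-3}$. The next lemma is a quantitative form, for real parameters, of the generalized Ramanujan equation of \cite{JS68}. Put
\begin{gather*}
r:=pq,\qquad g:=1-r,\qquad \nu:=\frac{nr}{g},\qquad \delta:=\frac{2(q-p)(1+q)}{45nr},\\
M:=\frac{\Gamma(n+1)}{\Gamma(s+1)\Gamma(t+1)}p^sq^t .
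\end{gather*}

\begin{lem}\label{raman}
For all $s,t>0$, we have $Q_1=\frac{1+p}{3}M(1+\delta R)$, where $R=R(s,t)$ satisfies
$$
\max\Big\{\frac{7\nu}{7\nu+3},\ 1-\frac2{21\nu}-\frac{13}{63\nu^2}\Big\}\le R\le1-\frac2{21\nu+9}.
$$
\end{lem}
{\bf Proof.} Let $\langle\cdot\rangle$ denote the average over $\varphi\in(0,\pi)$ with weight $e^{-nk(\varphi)}$. By Lemma \ref{contour}, $\frac1\pi\int_0^\pi e^{-nk}d\varphi=M$. Hence $Q_1=M\langle\theta'\rangle$ by \eqref{rep}.

{\it Step 1: a formula for $\theta'$.} In the proof of Lemma \ref{concave} we now have $c=0$, $x=p$, and $L=k(\varphi)$ on the loop. By \eqref{Ll},
$$
\frac{d\ell}{d\varphi}=-\frac{k'}r\Big(1+\frac1\eta\Big)\Big(p+\frac1\eta\Big).
$$
Differentiating $\varphi=\im\log(1+\eta)$ gives $\im(1/\eta)=-r/k'$. Since $\cot\theta=-w$, it follows that $\re(1/\eta)=-rw/k'$. Therefore
$$
\theta'=\im\frac{d\ell}{d\varphi}=1+p-\frac{2rw}{k'}=\frac{1+p}3+\frac{2\big[(1+p)k'-3rw\big]}{3k'} .
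$$
For $j\ge0$, let $b_j:=1-p^{2j+3}-q^{2j+3}$, and define $h_j$ by $h_{-1}=0$ and $3h_j=b_j+gh_{j-1}$. By \eqref{kser} and \eqref{wser}, for $j\ge-1$ the coefficient of $a_{j+2}\varphi^{2j+3}$ in $(1+p)k'-3rw$ is
$$
(q-p)+(1+q)p^{2j+5}-(1+p)q^{2j+5}=(q-p)(1+p)(1+q)h_j .
$$
This equality follows by induction from $3-g=(1+p)(1+q)$, $3p^2-g=(p-q)(1+p)$ and $3q^2-g=(q-p)(1+q)$. Put $\xi:=g\varphi^2$, $U:=\sum_{j\ge0}U_j\xi^j$ and $V:=\sum_{j\ge0}V_j\xi^j$, where
$$
U_j:=\frac{a_{j+1}b_j}{rg^j},\qquad V_j:=\frac{45a_{j+2}h_j}{rg^j}.
$$
Then $n\varphi k'=\nu\xi U$ and $\theta'=\frac{1+p}3(1+\delta\nu\xi V/U)$. So the formula for $Q_1$ holds with $R:=\langle\nu\xi V/U\rangle$.

{\it Step 2: bounds for $U$ and $V$.} Let $\alpha_j:=a_{j+2}/a_{j+1}$. Then $\alpha_0=\frac1{15}$, $\alpha_1=\frac2{21}$ and $\alpha_2=\frac1{10}$. Since $\zeta$ is decreasing and log-convex, $\frac1{10}\le\alpha_j<\pi^{-2}$ for $j\ge2$. We have $b_0=3r$, $b_1=5rg$ and $b_2=7rg^2$, so
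$$
U_0=V_0=1,\quad U_1=\tfrac19,\quad U_2=\tfrac2{135},\quad V_1=\tfrac4{21},\quad V_j=\alpha_j\big(15U_j+\tfrac13V_{j-1}\big).
$$
The sequence $b_j$ is positive, increasing and concave. Hence $1\le b_j/b_{j-1}\le 7g/5$ for $j\ge2$. As $7/(5\pi^2)<1/7$, we obtain
\begin{equation}\label{Uj}
\tfrac1{10}U_{j-1}\le U_j\le\tfrac17U_{j-1},\qquad j\ge1.
\end{equation}
We claim that
\begin{equation}\label{Vj}
U_j+\tfrac5{63}U_{j-1}\le V_j\le 2U_j+\tfrac1{21}U_{j-1},\qquad j\ge2.
\end{equation}
Suppose that $\frac32\le V_{j-1}/U_{j-1}\le\frac52$, as is true for $j=2$. The recursion gives
$$
1.5\,U_j+0.05\,U_{j-1}\le V_j\le1.52\,U_j+0.085\,U_{j-1}.
$$
By \eqref{Uj}, this implies both \eqref{Vj} and $\frac32\le V_j/U_j\le\frac52$. The claim follows by induction.

Comparing coefficients, we now get
\begin{equation}\label{UV}
\big(1-\tfrac17\xi\big)U\le1-\tfrac2{63}\xi,\qquad
\big(1+\tfrac5{63}\xi\big)U\le V\le\big(1-\tfrac2{63}\xi\big)U^2 .
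\end{equation}
In each inequality the constant and linear terms agree. For the last one, note that $(1-\frac2{63}\xi)U$ has positive coefficients. Keeping only its terms of degrees $0$, $1$ and $j$ shows that the coefficient of $\xi^j$ in its product with $U$ is at least $2U_j+\frac1{21}U_{j-1}$ for $j\ge2$.

For $\xi\le7$, \eqref{UV} gives $V/U^2\ge(1+\frac19\xi)(1-\frac17\xi)$. For $\xi>7$ this bound is trivial. Thus
\begin{equation}\label{rho}
1-\tfrac2{63}\xi-\tfrac1{63}\xi^2\le V/U^2\le1-\tfrac2{63}\xi .
\end{equation}

{\it Step 3: averaging.} Since $\nu\xi U=n\varphi k'$, integration by parts gives
\begin{equation}\label{ibp}
\langle\nu\xi^{j+1}U\rangle=(2j+1)\langle\xi^j\rangle,\qquad j\ge0 .
\end{equation}
From $(1-\frac17\xi)U\le1$ we get $\nu\langle\xi\rangle\ge1-\frac37\langle\xi\rangle$, that is, $\langle\xi\rangle\ge7/(7\nu+3)$. By $V\ge U$, \eqref{rho} and \eqref{ibp},
$$
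\frac{7\nu}{7\nu+3}\le\nu\langle\xi\rangle\le R\le1-\frac2{21}\langle\xi\rangle\le1-\frac2{21\nu+9}.
$$
From $U\ge1+\frac19\xi$ and \eqref{ibp} we get $\langle\xi\rangle+\frac19\langle\xi^2\rangle\le1/\nu$ and $\langle\xi^2\rangle\le3/\nu^2$. Hence
$$
R\ge1-\frac2{21}\langle\xi\rangle-\frac5{63}\langle\xi^2\rangle
\ge1-\frac2{21\nu}-\frac{13}{189}\langle\xi^2\rangle\ge1-\frac2{21\nu}-\frac{13}{63\nu^2}.
$$
This completes the proof. \eop

\subsection{Case $\kappa=1$: the location of the minimum}

Define $T(x)$ for $x>0$ by
$$
\log\Gamma(x+1)=\Big(x+\frac12\Big)\log x-x+\frac12\log2\pi+\frac1{12x}-T(x).
$$
Both $T(x)$ and $\frac1{360x^3}-T(x)$ are completely monotone (\cite[Theorem 8]{Al97}). In particular, $T$ is convex and $0\le-T'(x)\le\frac1{120x^4}$.

Fix a real $N>0$ and write $\bar d:=N-d$. For $f_N(d)$ we have $s=d/2$ and $t=\bar d/2$. By Lemma \ref{raman},
\begin{align}\label{Lambda}
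\Lambda(d)&:=\log\Big(f_N(d)-\frac12\Big)\nonumber\\
&\phantom{:}=C_N+\frac12\log W-\frac N{6d\bar d}+\big[T(s)+T(t)\big]+\log(1+\delta R),
\end{align}
where $C_N$ depends only on $N$, and
$$
W=\frac{(N+d)^2}{d\bar d},\qquad \delta=\frac4{45}\Big(\frac2d-\frac1{\bar d}-\frac2N\Big),\qquad \nu=\frac{Nd\bar d}{2(N^2-d\bar d)} .
$$
Note that $7\nu\le N$ for $d\le N/3$, and $7\nu\ge N$ for $N/3\le d\le N/2$. By Theorem \ref{thm1}(i), the increment $\Delta(d):=\Lambda(d+1)-\Lambda(d)$ is strictly increasing in $d$.

\begin{lem}\label{signs}
For real $N\ge8$, we have $\Delta(\frac{N-2}3)<0<\Delta(\frac N3)$. For real $N\ge19$, we also have $\Delta(\frac{N-1}3)>0$.
\end{lem}
{\bf Proof.} Let $\Delta_1,\ldots,\Delta_4$ be the increments of the four terms after $C_N$ in \eqref{Lambda}. A superscript $+$ marks a value at $d+1$. In all three cases $d+1\le N/2$, so $\delta>\delta^+\ge0$. The properties of $T$ give
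$$
-\frac1{15d^4}\le\Delta_3\le0 .
$$

(a) Let $d=(N-2)/3$ and $N\ge8$. Then $W^+/W=1-\frac{27N}{2(2N-1)^3}$, and
$$
\Delta_1\le-\frac{0.84}{N^2},\qquad \Delta_2=\frac{9N}{4(N+1)(N-2)(2N-1)}\le\frac{1.43}{N^2}.
$$
Here $7\nu=\frac{7N(N+1)(N-2)}{7N^2+2N+4}\ge N-2$, so $R\ge\frac{N-2}{N+1}$. Thus
\begin{align*}
\delta R&\ge\frac{2(N+4)(5N+2)}{45N(N+1)^2}\ge\frac{2(N+4)}{9(N+1)^2}=:u_1,\\
\delta^+R^+&\le\frac{4(N-2)(5N-1)}{45N(N+1)(2N-1)}\le\frac{2(N-1)}{9N(N+1)}=:u_2 .
\end{align*}
Since $u_1-u_2\ge\frac8{9(N+1)^2}$ and $u_1\le0.033$, we get $\Delta_4\le-\frac{u_1-u_2}{1+u_1}\le-0.67/N^2$. Hence $N^2\Delta\le-0.84+1.43-0.67<0$.

(b) Let $d=N/3$ and $N\ge8$. Then $W/W^+=1-\frac{81}{(4N+3)^2}$, and
$$
\Delta_1\ge\frac{2.11}{N^2},\qquad
\Delta_2=\frac{9(N-3)}{4N(N+3)(2N-3)}\ge\frac{0.62}{N^2},\qquad \Delta_3\ge-\frac{0.09}{N^2}.
$$
Also $\delta=\frac2{9N}$, $1-R^+\le\frac3N$, and $\delta-\delta^+=\frac{18(N-1)}{5N(N+3)(2N-3)}\le\frac{1.8}{N^2}$. Therefore
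$$
\Delta_4\ge-(\delta-\delta^+)-\delta^+(1-R^+)\ge-\frac{2.47}{N^2}.
$$
Hence $N^2\Delta\ge2.11+0.62-0.09-2.47>0$.

(c) Let $d=(N-1)/3$ and $N\ge19$, and put $Y:=2N+1$. Then $W/W^+=1-\frac{27N}{2Y^3}$, so $Y^3\Delta_1\ge6.75N$. Also $Y^3\Delta_3\ge-5.4\,Y^3/(N-1)^4\ge-3.1$. Direct computation gives
\begin{gather*}
\Delta_2=\frac{9N}{Y(Y^2-9)},\qquad \delta-\delta^+=\frac{14.4N+9.6}{Y(Y^2-9)},\\
\delta^+=\frac{2(N-4)(5N-2)}{45N(N-1)(N+2)}\le\frac{2(N-4)}{9N^2}.
\end{gather*}
By Lemma \ref{raman},
$$
R\le R_1:=1-\frac2{3N+9},\qquad R^+\ge R_2:=1-\frac2{3N}-\frac{91}{9N^2}>0,
$$
and $0<R_1-R_2\le\frac{109}{9N^2}$. Thus $\Delta_4\ge-(\delta-\delta^+)R_1-\delta^+(R_1-R_2)$. Now
$$
Y^3\big[(\delta-\delta^+)R_1-\Delta_2\big]=\Big(5.4N+\frac{22.4}{N+3}\Big)\frac{Y^2}{Y^2-9}\le5.4N+1.7 .
$$
Since $(N-4)Y^3\le8N^4-20N^3$, we also have
$$
Y^3\delta^+(R_1-R_2)\le\frac{218}{81}\Big(8-\frac{20}N\Big)\le21.6-\frac{53}N .
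$$
Adding these bounds, we obtain $Y^3\Delta\ge1.35N-26.4+53/N$, which is positive for $N\ge19$. \eop

\noindent{\bf Proof of Theorem \ref{thm2}.} We begin with (iii). Replacing $d$ by $N-d$ exchanges $p$ and $q$ and leaves $n$ and $k$ unchanged. By \eqref{wser}, $w(\varphi)$ is strictly increasing in $p$. So (iii) follows from \eqref{rep1}.

Next we prove (ii). By \eqref{rep} and \eqref{wser}, for every $\varphi\in(0,\pi)$,
$$
Q_1\ge\frac1\pi e^{-nk(\varphi)}\arctan\Big(\frac1\varphi-\cot\varphi\Big).
$$
As $p$ tends to $0$ or $1$, $k(\varphi)\to0$. Letting then $\varphi\to\pi$, we see that $f_N\to1$ at both ends of $(0,N)$. Hence the strictly convex function $\Lambda$ has a unique minimizer $d_N$ and is strictly monotone on each side of it. By (iii), $d_N\le N/2$. For $N\ge8$, Lemma \ref{signs} gives $\frac{N-2}3<d_N<\frac N3+1$.

For fixed $u\in\mathbb R$ and $d=\frac N3+u$, we have
$$
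W=8+\frac{81u^2}{2N^2}+O(N^{-3}),\qquad \delta=\frac2{9N}-\frac{9u}{5N^2}+O(N^{-3}),
$$
and $R=1-\frac2{3N}+O(N^{-2})$ by Lemma \ref{raman}. So \eqref{Lambda} yields
$$
N^2\Big[\Lambda\Big(\frac N3+u\Big)-\Lambda\Big(\frac N3\Big)\Big]\longrightarrow\frac{81}{32}u^2+\frac98u-\frac95u .
$$
The functions on the left are convex in $u$, and the limit has the unique minimizer $u=\frac2{15}$. Hence $d_N-\frac N3\to\frac2{15}$.

Finally we prove (i). Let $d^*$ be the integer closest to $N/3$. By convexity, it suffices to show that $\Delta(d^*-1)<0$ and $\Delta(d^*)>0$ whenever these increments are defined. We have $\frac{N-1}3\le d^*\le\frac{N+1}3$, and $d^*\ge\frac N3$ unless $N\equiv1\pmod3$. Since $\Delta$ is increasing, Lemma \ref{signs} gives the first inequality for all $N\ge8$, and the second for all $N\ge8$ except $N=10,13,16$. The case $N=2$ is trivial, and $N=3$ follows from (iii).

The remaining comparisons are in Table 1. Its entries $f_N(d)=I_{d/N}(\frac d2,\frac{N-d}2+1)$ are elementary. They are obtained from $I_x(a,1)=x^a$, $I_x(\frac12,\frac12)=\frac2\pi\arcsin\sqrt x$, $I_x(a,b)=1-I_{1-x}(b,a)$ and
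$$
I_x(a,b+1)=I_x(a,b)+\frac{x^a(1-x)^b}{bB(a,b)}.
$$
For example, $f_4(1)=\frac13+\frac{3\sqrt3}{4\pi}<\frac34=f_4(2)$. In each row the smallest entry is $f_N(d^*)$, which completes the proof. \eop

\begin{table}[htbp]
\centering
\caption{The remaining cases, to five decimals. A dash marks a value that is not needed.}
\begin{tabular}{c|c|c|c|c}
\hline
$N$ & $d^*$ & $f_N(d^*-1)$ & $f_N(d^*)$ & $f_N(d^*+1)$\\
\hline
4 & 1 & -- & 0.74683 & 0.75000\\
5 & 2 & 0.73343 & 0.72115 & 0.74361\\
6 & 2 & 0.72465 & 0.70370 & 0.71221\\
7 & 2 & 0.71846 & 0.69200 & 0.69283\\
10 & 3 & -- & 0.66271 & 0.66304\\
13 & 4 & -- & 0.64374 & 0.64391\\
16 & 5 & -- & 0.63017 & 0.63026\\
\hline
\end{tabular}
\end{table}

\begin{rem}\rm
When $N\equiv1\pmod3$, the midpoint of the two competing integers is $\frac N3+\frac16$. So for large $N$, Theorem \ref{thm2}(i) holds only because $\frac2{15}<\frac16$. We expect that $0<d_N-\frac N3<\frac2{15}$ for every real $N>0$, but have not proved this.
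\end{rem}

\end{document}
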